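\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ms}{\phi^{\min}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Bidding for Complex Projects by the Hour:\\ Teams of Minimum Product and the Role of Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client hires agents to do the tasks of a project within a deadline and a budget. If the agents ask for lump sums, strong equilibria are known to select the cheapest team. Which team wins, and at what price, if each agent maximizes her hourly salary? We answer this for real-valued salaries, with the tie at the equilibrium bids resolved as part of the equilibrium. An equilibrium exists whenever a feasible team does. Suppose that the budget is large and that the tasks can be given to distinct agents even after any one agent leaves. Then the assignment to distinct agents with the least \emph{product} of costs wins, and if it is unique, no other schedule does. The salaries have a closed form and can be exponential in the number of tasks. They are computable in polynomial time, although finding the cheapest team is NP-hard. These results extend to projects whose minimal sufficient sets of tasks are the bases of a matroid. For every other family of sets, it is NP-hard to decide whether a project made of copies of that family has an equilibrium, or a strongly winning team.
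\end{abstract}

\section{Introduction}

Picture a client who needs a web shop and browses a list of freelancers, each of whom displays one hourly rate. The freelancers differ in how long they need for each part of the work. A change of one rate can therefore rearrange the whole division of labor: someone who asks for more may lose most of her tasks and still stay on the team.

Skowron, Rzadca and Datta~\cite{SRD} model such markets by extending the problem of hiring a team. In their \emph{project salary} model an agent receives a lump sum. They prove that a Strong Nash Equilibrium (SNE) then exists and that it always selects the cheapest team. In their \emph{hourly salary} model an agent is paid for her time and, as long as she is employed, cares only about her rate. Here they give an instance with integer salaries and no SNE, and they leave the complexity of finding equilibria open. They also leave open the complexity of finding \emph{strongly winning} teams, which are the stable outcomes when agents bid as consortia. Their concrete model of a project is scheduling on unrelated processors with a deadline, where even finding a feasible team is NP-hard.

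We ask what replaces the rule that the cheapest team wins when pay is hourly. Call a market \emph{thick} if, after the removal of any one agent, the tasks can still be given to distinct agents. Among such assignments let $\Pi$ be the least product of the task costs at minimal salaries, and let $\Pi_{-i}$ be the least product without agent $i$. We show that in a thick market with a large budget the minimizer wins, and agent $i$ earns her minimal salary multiplied by $\Pi_{-i}/\Pi$. The deadline matters only through the tasks that are individually too long. Thus the equilibrium can be found without solving the client's NP-hard problem. If the budget is too small for these salaries, it suffices to cut them all by one factor, stopping each at its minimum. Throughout, salaries are real numbers and the tie at the equilibrium bids is resolved as part of the equilibrium (Definition~\ref{def:eq}).

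We prove this for projects that can be completed by several alternative sets of tasks, provided these sets are the bases of a matroid. Examples are doing any $k$ of the tasks and building a spanning tree. Among classes of projects closed under putting projects side by side, no class containing a non-matroid guarantees an equilibrium.

Strong equilibria of first-price team auctions with lump sums were studied by Immorlica et al.~\cite{IKNS}. Matroids play a special role in the payments of such auctions~\cite{KKT}, and Bhawalkar et al.~\cite{BDLMP} study price competition for a buyer with a budget and a matroid constraint. In these works a seller offers one fixed service. Closer to hourly bidding are the pacing games of Filos-Ratsikas, Kokkalis and Latifian~\cite{FKL}, where one multiplier determines a player's bids on many items. Their players maximize total utility, and deciding whether a pure equilibrium exists is NP-complete.

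After taking logarithms, our salaries become the Vickrey payments of an assignment market. It is classical that these are extreme competitive prices~\cite{Leonard,GS}, that they resist manipulation by groups~\cite{DG}, and that they are reached by raising the prices of minimal overdemanded sets~\cite{DGS}. We use these ideas. They do not by themselves cover our game, in which the client minimizes a sum, may give one agent many tasks, and must pack them before a deadline. The main new tool is an exchange argument (Lemma~\ref{lem:undercut}) showing that, at these salaries, no coalition can exploit its rivals' lack of time. Our negative result follows the pattern of the matroid characterizations in~\cite{ARV,HP,FGHPZ} and borrows their structural lemma.

Table~\ref{tab:summary} lists the results on existence and complexity. Proofs missing from the main text are in the appendices.

\begin{table}[t]
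\small\centering
\caption{Results for real hourly salaries, assuming a feasible team exists. The budget is $v$, and $\bar v$ is defined in Section~\ref{sec:central} ($\bar v=\infty$ if the market is not thick). FCFT is the time needed to find a cheapest feasible team. A dagger marks statements about markets without a deadline.}
\label{tab:summary}
\medskip
\begin{tabular}{ll|c|c}
plans & concept & Existence & Finding\\ \hline
matroid & equilibrium, $v\ge\bar v$ & always & polynomial\\
 & equilibrium, $v<\bar v$ & always & poly$\,\cdot\,$FCFT; polynomial$^\dagger$\\
 & strongly winning, $v\le\bar v$ & always & poly$\,\cdot\,$FCFT; polynomial$^\dagger$\\
 & strongly winning, $v>\bar v$ & never$^\dagger$ & \\ \hline
copies of any & equilibrium & not always$^\dagger$ & NP-hard$^\dagger$\\
non-matroid & strongly winning & not always$^\dagger$ & NP-hard$^\dagger$
\end{tabular}
\end{table}

\section{Hourly Bidding as a Game: the Model}\label{sec:model}

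A project has a finite set of tasks and a nonempty family $\F$ of nonempty sets of tasks, none containing another. We call these sets \emph{plans}; carrying out any one plan completes the project. The scheduling model of~\cite{SRD} is the case in which the only plan is the set of all tasks. The client has a budget $v$ and a deadline $d\le\infty$. Each agent $i\in N=\{1,\dots,n\}$ has a minimal salary $\ms_i>0$ and needs time $s_{i,j}\in(0,\infty]$ for task $j$.

An \emph{offer} of agent $i$ is a pair $(i,j)$ such that $s_{i,j}$ is finite and at most $d$. Let $E_X$ be the set of offers of the agents in $X$. An \emph{assignment} $B$ consists of one offer for each task of some plan. It \emph{employs} the set $N(B)$ of agents who have an offer in it. It is a \emph{schedule} if each agent's total time is at most $d$, and it is \emph{spread} if each agent has at most one offer in it. Every spread assignment is a schedule. At salaries $\phi$ the offer $(i,j)$ costs $w_\phi(i,j)=\phi_i s_{i,j}$, and a set of offers costs the sum of their costs. Let $f(\phi)$ be the cost of a cheapest schedule. We always assume that a feasible team exists, that is, $f(\ms)\le v$. The problem \textsc{FCFT} asks, given salaries, for a cheapest schedule or a report that none is within the budget.

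In the centralized game each agent asks for a real salary $\phi_i\ge\ms_i$. If $f(\phi)\le v$, a tie-breaking rule selects a cheapest schedule. Employed agents have payoff $\phi_i$, and all others have payoff $0$. A vector $\phi$ is an SNE if no nonempty set of agents can change its bids so that all its members strictly gain. With real bids, a rule fixed in advance can destroy equilibria even for one task and two agents. As in~\cite{SZ}, we therefore let the equilibrium specify how its own tie is resolved.

\begin{definition}\label{def:eq}
A pair $(\phi,B)$ is an \emph{equilibrium} if $B$ is a cheapest schedule at $\phi$, its cost is at most $v$, and $\phi$ is an SNE under every tie-breaking rule that selects $B$ at $\phi$.
\end{definition}

Our positive results use this notion. Our negative results exclude an SNE under every rule.

\begin{definition}
A pair $(\phi,B)$ with $\phi\ge\ms$ is \emph{auction-winning} if $B$ is a cheapest schedule at $\phi$ and $\phi_i=\ms_i$ for all $i\notin N(B)$. A \emph{raise} of $\phi$ is a vector $\psi\ge\phi$ with $\psi\ne\phi$ and $f(\psi)\le v$ such that some cheapest schedule at $\psi$ employs every $i$ with $\psi_i>\phi_i$. The raise is \emph{safe} if every cheapest schedule at $\psi$ does so.
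\end{definition}

Auction-winning pairs of cost at most $v$ correspond to the auction-winning teams of~\cite{SRD}.

\begin{lemma}\label{lem:game}
(i) An auction-winning pair of cost at most $v$ that has no raise is an equilibrium. In particular, so is every auction-winning pair of cost exactly $v$.

(ii) Let $\phi$ be an SNE under some rule. Then a schedule $B$ is selected. Let $\hat\phi$ equal $\phi$ on $N(B)$ and $\ms$ elsewhere. Then $(\hat\phi,B)$ is auction-winning and $\hat\phi$ has no safe raise. If $(\phi,B)$ is an equilibrium, then $\hat\phi$ has no raise at all.
\end{lemma}

\section{Centralized Formation of Teams}\label{sec:central}

In a \emph{matroid market} the plans are the bases of a matroid, whose rank we denote by $r$. This includes the scheduling model. A market is \emph{thick} if for every agent some spread assignment does not employ her.

Consider a thick matroid market and put $\pi_\phi(B)=\prod_{e\in B}w_\phi(e)$. Let $R$ be a spread assignment minimizing $\pi_{\ms}$, and let $\Pi$ be the minimum. Let $\Pi_{-i}$ be the minimum over spread assignments that do not employ $i$. Define
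\[
\phi^*_i=\ms_i\,\frac{\Pi_{-i}}{\Pi},\qquad \bar v=w_{\phi^*}(R).
\]
If the market is not thick, put $\bar v=\infty$.

\begin{theorem}\label{thm:main}
In a thick matroid market the following hold.
\begin{enumerate}
\item[(a)] If $v\ge\bar v$, then $(\phi^*,R)$ is an equilibrium.
\item[(b)] Every equilibrium that costs less than $v$ costs $\bar v$ and pays each employed agent $i$ the salary $\phi^*_i$. If the minimizer $R$ is unique, its schedule is $R$.
\item[(c)] For all sufficiently large $v$, every equilibrium costs less than $v$. Without a deadline this holds for all $v>\bar v$.
\item[(d)] If $v\le\bar v$, then for some $\lambda\in(0,1]$ the salaries $\phi^\lambda_i=\max(\ms_i,\lambda\phi^*_i)$ belong to an auction-winning pair of cost $v$, which is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{example}
Two tasks must be done by time $10$. Agents $a,b,c$ have minimal salary $1$ and times $(1,4)$, $(4,\infty)$ and $(\infty,10)$. At minimal salaries the cheapest team is $\{a\}$, with cost $5$, and the cheapest team of two is $\{a,b\}$, with cost $8$. The products for $\{a,c\}$, $\{a,b\}$ and $\{b,c\}$ are $10$, $16$ and $40$. With a large budget the winner is therefore $\{a,c\}$, with salaries $4$ and $1.6$, and the client pays $20$.
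\end{example}

The assignments of a matroid market are the bases of a matroid on the offers, obtained by replacing each task with parallel copies. Call an assignment \emph{light} at a positive vector $\phi$ if it minimizes $w_\phi$ among all assignments, whether or not they are schedules. We use three standard facts; see~\cite{Schrijver}.
\begin{enumerate}
\item[(F1)] A base has minimum weight if and only if no single exchange lowers its weight, and if and only if some run of the greedy algorithm returns it. The bases of minimum weight have the same multiset of weights and are the bases of a matroid. As only the order of the weights matters, the light assignments are exactly the minimizers of $\pi_\phi$.
\item[(F2)] (Greene~\cite{Greene}) For bases $A,B$ and $Y\subseteq A$ there is $Z\subseteq B$ such that $(A\setminus Y)\cup Z$ and $(B\setminus Z)\cup Y$ are bases. By counting, both unions are disjoint.
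\item[(F3)] (Rado) In a matroid on the offers with rank function $\rho$, the largest independent subset of $E_K$ with at most one offer per agent has size $\min_{Y\subseteq K}\bigl(\rho(E_Y)+|K\setminus Y|\bigr)$.
\end{enumerate}
Call $\phi$ \emph{saturated} if for every agent some light spread assignment does not employ her.

\begin{lemma}\label{lem:subst}
Let $L$ be light at $\phi$ and let $\psi\ge\phi$. Some assignment that is light at $\psi$ employs every $i\in N(L)$ with $\psi_i=\phi_i$.
\end{lemma}

\begin{lemma}\label{lem:employ}
Let $L$ be light at $\phi$, let $U\subseteq N(L)$, and let $B$ be an assignment. There is an assignment $B'$ that employs all of $U$, has $w_\phi(B')\le w_\phi(B)$, and gives each agent either a subset of her offers in $B$ or, only if she is in $U$, a single offer. In particular, some cheapest schedule employs all of $U$.
\end{lemma}

\begin{lemma}\label{lem:ascend}
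Let $L$ be light at a vector $\phi$ that is not saturated. There is a nonempty $X\subseteq N$ such that, after multiplying the salaries in $X$ by $1+\varepsilon$ for any sufficiently small $\varepsilon>0$, some light assignment employs all of $N(L)\cup X$.
\end{lemma}

The next lemma handles the deadline. It takes work away from a coalition even when the agents who could do that work are busy.

\begin{lemma}\label{lem:undercut}
Let $B$ be a schedule that employs all of a set $D$, and let $S$ be a spread assignment that does not. There is a schedule $B'$ with $B'\cap E_D\subsetneq B\cap E_D$. If $S$ is light at $\phi$, we can also have $w_\phi(B')\le w_\phi(B)$.
\end{lemma}
\begin{proof}
Fix an order of $B$ by nondecreasing $w_\phi$. For $Y\subseteq S$, let $J(Y)$ consist of the offers of $B$ that are not spanned by $Y$ together with the earlier offers of $B$. This is the greedy, and hence a cheapest, completion of $Y$ to a base by offers of $B$. It has $r-|Y|$ elements, and it can only gain elements when $Y$ shrinks.

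Start with $Y=S\setminus E_D$, so that $|J(Y)|=|S\cap E_D|\le|D|-1$. While some agent has an offer in $Y$ and an offer in $J(Y)$, delete her offer from $Y$. Suppose this stops after $k$ deletions, and put $B'=Y\cup J(Y)$. Each agent has in $B'$ one offer or a subset of her offers in $B$, so $B'$ is a schedule. The set $J(Y)$ has at most $|D|-1+k$ elements. It contains an offer of each of the $k$ agents who caused a deletion, and these agents are distinct and outside $D$. Hence $B'\cap E_D$ is a subset of $B\cap E_D$ with at most $|D|-1$ elements. As $|B\cap E_D|\ge|D|$, it is a proper subset.

Suppose $S$ is light, and apply (F2) to $S$, $B$ and the final $Y$. Since $(S\setminus Y)\cup Z$ is a base, $w_\phi(Y)\le w_\phi(Z)$. Since $B\setminus Z$ completes $Y$, we have $w_\phi(J(Y))\le w_\phi(B\setminus Z)$. Adding these gives $w_\phi(B')\le w_\phi(B)$.
\end{proof}

\begin{corollary}\label{cor:sat}
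Let $\phi$ be saturated, let $\psi\ge\phi$, and let $D=\{i:\psi_i>\phi_i\}$ be nonempty. No cheapest schedule at $\psi$ employs all of $D$.
\end{corollary}
\begin{proof}
Let a schedule $B$ employ all of $D$. Apply Lemma~\ref{lem:undercut} with an $S$ that is spread, is light at $\phi$ and omits a member of $D$. The surcharge $w_\psi-w_\phi$ is positive on $E_D$ and zero elsewhere, so $w_\psi(B')<w_\psi(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: auction-winning salaries are bounded.} Let $s_{\min}$ and $s_{\max}$ be the extreme times of offers, and let $\kappa=s_{\max}/s_{\min}$. Let $(\phi,B)$ be auction-winning and let $\theta\ge\max_i\ms_i$. If $D=\{i:\phi_i>\theta\}$ is nonempty, then $B$ employs all of $D$. Thickness and Lemma~\ref{lem:undercut} give a schedule of cost at most
\[
w_\phi(B)-s_{\min}\min_{i\in D}\phi_i+r\theta s_{\max}.
\]
Since $B$ is cheapest, $\min_{i\in D}\phi_i\le r\kappa\theta$. Repeating this at most $n$ times bounds all salaries by $(r\kappa)^n\max_i\ms_i$.

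\emph{Step 2: the formula.} Put $U(\phi)=\{i:\phi_i>\ms_i\}$. Let $P$ be the set of $\phi\ge\ms$ at which some light assignment employs all of $U(\phi)$. It contains $\ms$ and is a finite union of closed polyhedra. By Lemma~\ref{lem:employ} each $\phi\in P$ belongs to an auction-winning pair, so $P$ is compact. Given $\phi\in P$, choose $\psi\in P$ with $\psi\ge\phi$ and with the largest sum of coordinates. By Lemma~\ref{lem:ascend}, $\psi$ is saturated.

We claim that every saturated $\psi\in P$ equals $\phi^*$. Put $\gamma_i=\psi_i/\ms_i\ge1$ and $\Gamma=\prod_{i\in N}\gamma_i$. Let $\mu$ be the minimum of $\pi_\psi$ over all assignments. For every spread $S$,
\begin{equation}\label{eq:prod}
\pi_{\ms}(S)=\frac{\pi_\psi(S)}{\prod_{k\in N(S)}\gamma_k}\ge\frac{\mu}{\Gamma},
\end{equation}
with equality exactly when $S$ is light at $\psi$ and employs all of $U(\psi)$. If $S$ omits $i$, the bound improves to $\gamma_i\mu/\Gamma$, with equality exactly when $S$ is light and employs all of $U(\psi)\setminus\{i\}$. Both bounds are attained: take a light spread assignment that omits $i$, and apply Lemma~\ref{lem:employ} to it with $U(\psi)$ or with $U(\psi)\setminus\{i\}$. Thus $\Pi=\mu/\Gamma$ and $\Pi_{-i}=\gamma_i\Pi$, which proves the claim.

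So $\phi^*$ is the greatest element of $P$ and its only saturated element. By the equality case of~\eqref{eq:prod}, $R$ is light at $\phi^*$ and employs all of $U(\phi^*)$. Hence $(\phi^*,R)$ is auction-winning and $f(\phi^*)=\bar v$.

\emph{Step 3: the four assertions.} Part (a) follows from Corollary~\ref{cor:sat} and Lemma~\ref{lem:game}(i).

For (b), let $(\phi,B)$ be an equilibrium of cost less than $v$, and take $\hat\phi$ from Lemma~\ref{lem:game}(ii). If $\hat\phi$ were not saturated, Lemmas~\ref{lem:ascend} and~\ref{lem:employ} would give it a raise. So it is saturated. Then some light assignment is a schedule, and so the cheapest schedule $B$ is light. Therefore $\hat\phi\in P$ and $\hat\phi=\phi^*$. If $R$ is unique, then $U(\phi^*)=N(R)$ has $r$ members, all employed by $B$. Hence $B$ is spread and attains equality in~\eqref{eq:prod}, so $B=R$.

By Lemma~\ref{lem:game}(ii), every equilibrium has the cost of an auction-winning pair. Step 1 thus gives the first claim of (c). Without a deadline the salaries of such a pair lie in $P$, so its cost is at most $f(\phi^*)=\bar v$.

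For (d), note that $R$ is light at $\lambda\phi^*$ and that $\phi^\lambda\ge\lambda\phi^*$. Each $i\in U(\phi^\lambda)$ lies in $N(R)$ and has $\phi^\lambda_i=\lambda\phi^*_i$. So $\phi^\lambda\in P$ by Lemma~\ref{lem:subst}. The continuous function $f(\phi^\lambda)$ equals $f(\ms)\le v$ for small $\lambda$ and $\bar v\ge v$ at $\lambda=1$, so it takes the value $v$. Lemmas~\ref{lem:employ} and~\ref{lem:game}(i) finish the proof.
\end{proof}

Existence does not require thickness. In computational statements the data are rational and the matroid is given by an independence oracle.

\begin{theorem}\label{thm:alg}
Every matroid market with a feasible team has an equilibrium, and $\bar v$ can be computed in polynomial time. If $v\ge\bar v$, an equilibrium can be found in polynomial time. If $v\le\bar v$, an auction-winning pair of cost $v$ exists and can be found in polynomial time with an \textsc{FCFT} oracle. Without a deadline this oracle is not needed.
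\end{theorem}

Finding the cheapest team stays NP-hard in thick markets with large budgets: add two very expensive agents per task to the \textsc{Partition} instances of~\cite{SRD}. With project salaries every SNE reveals the cheapest team, so finding an SNE is NP-hard there too. Hourly salaries remove this difficulty, but they can be costly for the client.

\begin{proposition}\label{prop:price}
In a thick matroid market the cheapest equilibrium costs $\min(v,\bar v)$. With $\kappa=s_{\max}/s_{\min}$,
\[
\bar v\le s_{\max}\,(1+\kappa+\dots+\kappa^{r-1})\max_i\ms_i .
\]
For all $r$ and $\kappa$ the bound is attained in the scheduling model.
\end{proposition}

\begin{example}\label{ex:chain}
Tasks $1,\dots,r$ must all be done by time $\kappa$. Agents $0,\dots,r$ have minimal salary $1$. Task $j$ takes agent $j$ one hour and agent $j-1$ exactly $\kappa$ hours, and nobody else can do it. The only schedule without agent $i$ has product $\kappa^i$. Hence $\phi^*_i=\kappa^i$ and $\bar v=\kappa+\dots+\kappa^r$.

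For $\kappa=2$, a client with a large budget pays $2^{r+1}-2$ for $r$ hours of work. Suppose instead that each agent requires a lump sum of at least $2$, enough for the entire period. Any $r$ agents can do the project, so an omitted agent can undercut anyone who asks for more. Every SNE then costs $2r$.
\end{example}

Up to a small error, the equilibrium of Theorem~\ref{thm:main}(a) needs neither favorable tie-breaking nor real numbers. The open set below contains points of every sufficiently fine grid.

\begin{proposition}\label{prop:ties}
Consider a thick matroid market with a unique minimizer $R$ and with $v>\bar v$, and let $\varepsilon>0$. Let the agents outside $N(R)$ ask for their minimal salaries. There is a nonempty open set of salaries for $N(R)$, within $\varepsilon$ of $\phi^*$, at which $R$ is the only cheapest schedule and, under any tie-breaking rule, no coalition can gain more than $\varepsilon$ for each member.
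\end{proposition}

\section{Decentralized Formation of Teams}

Now the agents bid as consortia. A \emph{feasible team} is a schedule together with salaries, at least minimal, for the agents it employs, at total cost at most $v$. We take the characterization from~\cite{SRD} as our definition, with ties favoring the existing team. A feasible team is \emph{strongly winning} if no disjoint feasible team is strictly cheaper and no overlapping feasible team pays all common members strictly higher salaries. We extend a team's salaries to $N$ by $\ms$.

\begin{lemma}\label{lem:swt}
A feasible team is strongly winning if and only if it is auction-winning and costs exactly $v$.
\end{lemma}
\begin{proof}
A team of cost below $v$ can increase all its salaries. Let $(\phi,B)$ cost $v$. The schedule $B'$ of a threatening team of either kind has $w_\phi(B')<v$. Conversely, any such schedule threatens $(\phi,B)$ once its members' salaries are set slightly above $\phi$.
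\end{proof}

It is shown in~\cite{SRD} that the smallest feasible budget admits a strongly winning team. In matroid markets a whole interval of budgets does.

\begin{theorem}\label{thm:decentral}
In a matroid market every budget $v$ with $f(\ms)\le v\le\bar v$ admits a strongly winning team, which can be found in polynomial time with an \textsc{FCFT} oracle. Without a deadline no other budget admits one, and the oracle is not needed.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:swt} with Theorem~\ref{thm:alg}. Without a deadline, auction-winning pairs cost at most $\bar v$, as shown in the proof of Theorem~\ref{thm:main}(c).
\end{proof}

With a deadline, larger budgets can work too. Take three compulsory tasks and $d=10$. Four agents have times $(10,\infty,\infty)$, $(10,6,\infty)$, $(\infty,6,10)$, $(\infty,\infty,10)$ and minimal salaries $10,1,1,1$. Then $\bar v=260$. At salaries $10,1,16,16$ the schedules omitting each agent in turn cost $266,356,266,266$. So the last three agents strongly win at $v=266$.

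\section{Projects Beyond Matroids}

A project has \emph{stages of type $\F$} if it consists of disjoint copies of $\F$ and one plan must be carried out in each copy. If $\F$ is the family of bases of a matroid, then so is the family of plans of any such project, and Theorems~\ref{thm:alg} and~\ref{thm:decentral} apply. For every other $\F$ the situation is reversed. This includes the choice between one task and two others, and hence buying a path in a series-parallel network.

\begin{theorem}\label{thm:hard}
Fix a family of plans $\F$ that is not the family of bases of a matroid. Consider markets with stages of type $\F$, no deadline, unit minimal salaries and a feasible team.
\begin{enumerate}
\item[(a)] Some such market with four stages has no SNE under any tie-breaking rule.
\item[(b)] It is NP-hard to distinguish the markets that have both an equilibrium and a strongly winning team from those that have no strongly winning team and no SNE under any rule.
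\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:hard}, builds a feedback loop. Three agents can raise their salaries together when a fourth agent $z$ is expensive. Their raise makes the partners of $z$ expensive, which costs $z$ her job. She then asks for her minimal salary and undercuts the three.

\section{Mechanism Design}

Minimal salaries are private, so the agents may be unable to compute $\phi^*$. A client with no budget limit can ask them to report their minimal salaries and implement the pair $(\phi^*,R)$ computed from the reports. As in assignment markets~\cite{DG}, this resists manipulation by groups. Under truthful reports, $\phi^*_i$ is the salary of $i$ if she is employed and her minimal salary otherwise.

\begin{proposition}\label{prop:gsp}
In a thick matroid market, no nonempty set of agents can misreport so that each member $i$ is employed at a salary strictly above the truthful $\phi^*_i$.
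\end{proposition}

\section{Conclusions}

In thick matroid markets with large budgets, hourly competition gives each employed agent one task and minimizes the product of the costs, uniquely so when the minimizer is unique. This makes the equilibrium easy to compute, and it can make the project exponentially more expensive. Matroids are exactly the types of stages for which an equilibrium always exists.

Two questions remain. With a deadline, we have not determined which budgets above $\bar v$ admit a strongly winning team. We also have no results on exact equilibria with integer salaries and lexicographic tie-breaking.

\appendix

\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
(i) A profitable deviation changes the bids and lowers none of them, since an employed agent would not gain and an unemployed one is already at her minimum. All deviators are employed afterwards, so the new vector is a raise. If a schedule $B'$ witnesses a raise $\psi$, then $f(\psi)=w_\psi(B')>w_\phi(B')\ge f(\phi)$. Hence there is no raise when $f(\phi)=v$.

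(ii) Suppose $f(\phi)>v$. Take an inclusion-minimal set $O$ of agents whose move to minimal salaries makes $f\le v$. By minimality every cheapest schedule then employs all of $O$, so $O$ deviates profitably. Thus some $B$ is selected. If $f(\hat\phi)<f(\phi)$, argue in the same way with a minimal set of unemployed agents whose move lowers $f$. So $f(\hat\phi)=f(\phi)$, and $(\hat\phi,B)$ is auction-winning.

Let $\psi$ be a raise of $\hat\phi$, and let $D=\{i:\psi_i>\hat\phi_i\}$. For $O\subseteq N\setminus(N(B)\cup D)$, let $\psi^O$ equal $\psi$ on $D\cup O$ and $\phi$ elsewhere. Then $\psi^O\ge\psi$, with equality for the largest $O$. If all of $D\cup O$ is employed at $\psi^O$, then all its members gain.

If the raise is safe, take a minimal $O$ with $f(\psi^O)=f(\psi)$. Every cheapest schedule at $\psi^O$ is cheapest at $\psi$, so it employs all of $D$. By minimality it employs all of $O$. Hence $\phi$ is not an SNE.

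For an arbitrary raise with witness $B'$, take $O=N(B')\setminus(N(B)\cup D)$. Then $B'$ is cheapest at $\psi^O$. Also $\psi^O\ne\phi$, because $f(\psi^O)=f(\psi)>f(\phi)$. Some rule selects $B$ at $\phi$ and $B'$ at $\psi^O$, so $(\phi,B)$ is not an equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subst}]
Order the offers by $w_\phi$, with ties favoring $L$, so that the greedy algorithm returns $L$. Reorder them by $w_\psi$, breaking ties by the old order. An offer whose cost has not changed acquires no new predecessors. If it was selected before, it is therefore selected again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:employ}]
While some $i\in U$ has no offer in $B$, take an offer $e\in L$ of hers. By (F2) there is $g\in B\setminus L$ such that $L-e+g$ and $B-g+e$ are bases. As $L$ is light, $w_\phi(e)\le w_\phi(g)$. Replace $B$ by $B-g+e$. Each step increases $|B\cap L|$, so there are at most $r$ steps. An agent receives an offer only when she has none. In particular, a schedule remains a schedule.
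\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascend}]
Let $M$ be the matroid of the assignments light at $\phi$, with rank function $\rho$. Put $m(X)=r-\rho(E_{N\setminus X})$, the least number of offers from $E_X$ in a light assignment. For some agent $i$, no light spread assignment omits $i$. By (F3) with $K=N\setminus\{i\}$, some $Y\subseteq K$ has $\rho(E_Y)+|K\setminus Y|\le r-1$. Its complement $X$ in $N$ is nonempty and satisfies $m(X)\ge|X|$.

Choose an inclusion-minimal nonempty $X$ with $m(X)\ge|X|$. Then $m(Z)\le|Z|$ for all $Z\subsetneq X$. In the contraction $M/E_{N\setminus X}$, the rank of $E_Y$ for a nonempty $Y\subseteq X$ is
\[
m(X)-m(X\setminus Y)\ge|Y|.
\]
By (F3) the contraction has a base $I$ containing an offer of each member of $X$. Extend $L\cap E_{N\setminus X}$ to a maximal $M$-independent subset $J$ of $E_{N\setminus X}$. Then $L'=I\cup J$ is light at $\phi$, employs all of $N(L)\cup X$, and has exactly $m(X)$ offers in $E_X$.

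It remains to check single exchanges after scaling. An exchange that strictly increases $w_\phi(L')$ still increases the cost when $\varepsilon$ is small. An exchange that preserves $w_\phi(L')$ becomes profitable only if it replaces an offer in $E_X$ by one outside $E_X$. That would contradict the meaning of $m(X)$. By (F1), $L'$ stays light.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Spread assignments are the common independent sets of size $r$ of the matroid on the offers and a partition matroid. So $n+1$ weighted matroid intersections, with the logarithms of the costs as weights, decide thickness and give $R$, $\phi^*$ and $\bar v$. The augmenting path algorithm~\cite{Schrijver} only compares signed sums of polynomially many weights. It can therefore be run exactly, on products and quotients of the costs. In the scheduling model these are bipartite matching problems. This settles the case $v\ge\bar v$.

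Let the market be thick and $v<\bar v$. Let $\lambda$ be the largest number with $f(\phi^\lambda)\le v$, so that $f(\phi^\lambda)=v$. The cost of a schedule that is cheapest there is linear and strictly increasing just to the right of $\lambda$. Hence $\lambda$ solves a nontrivial linear equation with coefficients of polynomial size. Binary search with \textsc{FCFT}, followed by rational reconstruction, finds it exactly. The procedures in Lemmas~\ref{lem:subst} and~\ref{lem:employ} then give the schedule.

If the market is not thick, add two agents per task. Each can do only that task, within the deadline, at a minimal cost of $v+1$. The enlarged market is thick; call its threshold $\bar v'$. Its vector $\phi^*$ is saturated, so each original agent is omitted by a spread assignment of cost $\bar v'$. If $\bar v'\le v$, these assignments would use no new agent, and the original market would be thick. So $\bar v'>v$, and the previous paragraph gives an auction-winning pair of cost $v$. No schedule of cost at most $v$ uses a new agent. Thus the pair is auction-winning in the original market, and the original oracle suffices.

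Without a deadline, the greedy algorithm solves \textsc{FCFT}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
The first claim follows from Theorem~\ref{thm:main}(a), (b) and (d). Let $e_1,\dots,e_r$ be the offers of $R$, with costs $\omega_1\le\dots\le\omega_r$ at $\phi^*$, and put $\omega_0=0$. Fix $k$, and take a light spread $S$ that omits the owner of $e_k$. By (F1), $S$ has at least $r-k+1$ offers of cost at least $\omega_k$. At most $r-k$ of them belong to the owners of $e_k,\dots,e_r$. So one of them belongs to an agent outside $N(R)$, who has her minimal salary, or to the owner of some $e_l$ with $l<k$. Hence
\[
\omega_k\le\max\bigl(s_{\max}\max_i\ms_i,\ \kappa\,\omega_{k-1}\bigr).
\]
Induction and summation give the bound, and Example~\ref{ex:chain} attains it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Keep the set of offers, drop the deadline, and multiply the times of the offers in $R$ by $1+\eta$. For small $\eta>0$, $R$ is still the unique minimizer. The resulting salary vector $\phi^{(\eta)}$ is minimal outside $N(R)$, is above the minimum on $N(R)$, and tends to $\phi^*$ as $\eta\to0$. By Step 2 of the proof of Theorem~\ref{thm:main}, $R$ is light at $\phi^{(\eta)}$ for the modified times. Restoring the times lowers the cost of $R$ strictly more than that of any other assignment. So $R$ is the only cheapest schedule at $\phi^{(\eta)}$ and near it.

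At such salaries a coalition disjoint from $N(R)$ can only raise bids, and $R$ remains the only cheapest schedule. Suppose that at vectors arbitrarily close to $\phi^*$ some coalition meeting $N(R)$ gains more than $\varepsilon$ per member. Along a subsequence the coalition and the new schedule $B$ are fixed. The new bids are bounded by the budget constraint, so we may assume they converge to some $\psi$. Then $\psi\ge\phi^*$, $\psi\ne\phi^*$, and $B$ is a cheapest schedule at $\psi$ that employs every $i$ with $\psi_i>\phi^*_i$. This contradicts Corollary~\ref{cor:sat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gsp}]
Suppose a successful manipulation yields $(\phi',R')$. The set $D=\{i:\phi'_i>\phi^*_i\}$ contains the manipulators, who are employed by $R'$. Any other $i\in D$ has $\phi'_i$ above her report, so she is employed by $R'$ too. Let $\psi$ be the coordinatewise maximum of $\phi'$ and $\phi^*$. As $R'$ is light at $\phi'$, Lemmas~\ref{lem:subst} and~\ref{lem:employ} give a cheapest schedule at $\psi$ that employs all of $D$. This contradicts Corollary~\ref{cor:sat}.
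\end{proof}

\section{Hardness Beyond Matroids}\label{app:hard}

The following lemma is known~\cite{ARV,FGHPZ}. We include its short proof.

\begin{lemma}\label{lem:nonmatroid}
If $\F$ is not the family of bases of a matroid, there are plans $X,Y$, a task $t_0\in X\setminus Y$ and distinct tasks $t_1,t_2\in Y\setminus X$ such that every plan inside $X\cup Y$ contains $t_0$ or both $t_1$ and $t_2$.
\end{lemma}
\begin{proof}
Choose plans $X,Y$ and $t_0\in X\setminus Y$ such that $X-t_0+t$ is a plan for no $t\in Y\setminus X$, with $|Y\setminus X|$ as small as possible. A plan $Z\subseteq X\cup Y$ without $t_0$ gives another such triple, so $Z\supseteq Y\setminus X$. We are done if $|Y\setminus X|\ge2$. Otherwise $Y\setminus X=\{t\}$, and $|X\setminus Y|\ge2$ because $Y\ne X-t_0+t$. The only plan inside $X\cup Y$ without $t$ is $X$. Exchange the roles of $X$ and $Y$, and use $t$ as $t_0$.
\end{proof}

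\paragraph{Stages.} All minimal salaries are $1$. To give a task a \emph{fixed price} $p$, add two agents who can do only that task, in time $p$. In an auction-winning pair both have salary $1$: at least one is unemployed, and an employed one cannot be more expensive. Our raises never involve these agents, so we treat $p$ as a constant.

In each stage nobody can do the tasks outside $X\cup Y$. The tasks of $X\cup Y$ other than $t_0,t_1,t_2$ have fixed price $1/(10|X\cup Y|)$. All offers for $t_0,t_1,t_2$ will cost at least $1$. By Lemma~\ref{lem:nonmatroid}, a cheapest solution of a stage uses, out of these three tasks, either $t_0$ alone (a \emph{solo} solution) or exactly $t_1$ and $t_2$ (a \emph{paired} solution). If $A_k$ is the cost of the cheapest offer for $t_k$, the stage costs
\[
\alpha+\min(A_0,\ \delta+A_1+A_2),
\]
where $0\le\alpha\le0.1$ and $|\delta|\le0.1$ depend only on $\F$ and the choices above. As there is no deadline, a schedule is cheapest exactly when it is cheapest in each stage.

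\paragraph{The gadget.} It has six further agents $x,y,u,z,g,h$, and we use the same letters for their salaries. The table lists the costs of the offers. For instance, $2x$ means that $x$ needs two hours. Constants are fixed prices.
\[
\begin{array}{c|c|c|c}
\text{stage}&t_0&t_1&t_2\\ \hline
1&2x,\ u,\ 2z&x&y\\
2&3y&u&10-\delta\\
3&u&g,\ 9&h,\ 9\\
4&18+\delta&z&g,\ h
\end{array}
\]

\begin{lemma}\label{lem:gadget}
Every auction-winning pair of the gadget costs less than $200$ and, ignoring the budget, has a safe raise after which the cost is still less than $200$.
\end{lemma}
\begin{proof}
Unemployed agents have salary $1$. If $z$ works in stage 4, then $z\le18$. If she works in stage 1, then $x$ is unemployed and $2z\le2x=2$. So $z\le18$ in every case. Apart from $\alpha$, stage 1 thus costs at most $36$, and stages 3 and 4 at most $18.1$ each. One of $u,y$ does not work in stage 2. She is unemployed or works in stage 1 or 3, so her salary is at most $36$, and stage 2 costs at most $108$. The total is less than $181$.

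If one of the six agents is employed by every cheapest schedule, a small increase of her salary is a safe raise. Assume there is no such agent. Stages 2, 4 and 1 then give, respectively,
\[
3y=u+10,\qquad z+\min(g,h)\ge18,\qquad u\ge\min(2x,\,2z,\,x+y+\delta).
\]
In particular $y,u>1$, so $y$ and $u$ are employed.

Suppose stage 1 is paired. Then $x+y+\delta\le\min(2x,u,2z)$. Hence $x\ge y+\delta$ and $2(y+\delta)\le u=3y-10$, which gives $y\ge10+2\delta$. It follows that $u$ and $2z$ are at least $20+6\delta\ge19.4$. Every cheapest solution of stage 3 is then paired, and our assumption forces $g,h\ge9$. So $z+\min(g,h)>18$, and stage 4 is solo. Thus $z$ is unemployed, contradicting $z\ge9.7$.

So stage 1 is solo. Then $y$ works in stage 2, and $u$ works in stage 1 or 3. There are two cases.
\begin{itemize}
\item Stage 3 is solo. At most one of $g,h$ is employed, so $\min(g,h)=1$ and $u\le\delta+1+9\le10.1$.
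\item Stage 3 is paired. Then $u$ works in stage 1, so $x$ is unemployed and $u\le2$. Stage 3 now gives $g,h\le1.1$.
\end{itemize}
In both cases $z\ge16.9$, $u\le10.1$ and $y\le6.7$. Also $x=1$ or $2x\le u$. Raise $(x,y,u)$ to $(13,12,25.5)$. In stage 1 the paired solution costs at most $25.1$, and every solo solution at least $25.5$. In stage 2 the paired solution costs $35.5$ and the solo one $36$. So every cheapest schedule employs $x$, $y$ and $u$, and the total cost is less than $200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a), give the gadget the budget $200$ and apply Lemmas~\ref{lem:game}(ii) and~\ref{lem:gadget}.

For (b), we reduce from satisfiability with at most three occurrences of each variable, which is NP-complete~\cite{Tovey}. After eliminating pure literals and renaming, each of the $m$ variables occurs negatively in one clause $k_0$ and positively in clauses $k_1,k_2$, possibly equal. Add to the gadget one agent per clause, and for each variable the stage
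\[
t_0:\ (2+\delta/H)\,k_0,\qquad t_1:\ k_1,\ H,\qquad t_2:\ k_2,\ H,
\]
where $H=201$. This stage always costs at most $C=\alpha+\delta+2H$. If its clause agents all have salary $H$, it costs $C$, and both the solution by $k_0$ and the solution by $k_1,k_2$ are cheapest. If one of them has salary $1$, it costs at most $C-200$. Let the budget be $mC$ plus the cost of the gadget at minimal salaries. A feasible team exists.

Suppose the formula is satisfiable. Give all clause agents salary $H$ and all other agents salary $1$. Use $k_1,k_2$ in the stages of true variables, $k_0$ in those of false variables, and a cheapest solution in the gadget. Every clause agent is employed, so this pair is auction-winning, and it costs $v$. By Lemmas~\ref{lem:game}(i) and~\ref{lem:swt} it is an equilibrium and a strongly winning team.

Suppose the formula is unsatisfiable, and take any auction-winning pair. Call a variable true if its stage is paired. Some clause is false, so its agent is unemployed and has salary $1$. The variable stages therefore cost at most $mC-200$. The gadget shares no agent with them, so the restriction of the pair to the gadget is auction-winning. By Lemma~\ref{lem:gadget}, the whole pair costs less than $v$ and has a safe raise within the budget. Lemma~\ref{lem:swt} excludes a strongly winning team, and Lemma~\ref{lem:game}(ii) excludes an SNE under any rule.
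\end{proof}

\end{document}
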